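\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Ball}{Ball}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}

\begin{document}
\title{The optimal information--accuracy tradeoff\\ in binary classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\HH$ be a binary class with VC dimension $d$ and Littlestone dimension $L$.
When $L$ is finite, we show that the least mutual information $I(W;S)$ with which $\HH$ can be agnostically learned to excess risk $\eps$ from $n$ examples is $\Theta(d^2/(n\eps^2))$.
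The constants are universal, and the result holds for $C\sqrt{d/n}\le\eps\le 1/\mathrm{poly}(L,\log n)$.
In particular, a proper learner attains the minimax rate $\sqrt{d/n}$ with $I(W;S)=O(d)$.
Sample-wise and conditional information measures obey the same lower bound.
When $L$ is infinite, every accurate learner has unbounded information about a single example.
\end{abstract}

\begin{IEEEkeywords}
learning theory, information complexity, PAC-Bayes bounds
\end{IEEEkeywords}

\section{Introduction}
An algorithm generalizes if its output $W$ has little mutual information with its training set $S$~\cite{russo,xu}.
This principle has been refined by measuring information with single examples~\cite{bu}, by conditioning on a supersample, and by replacing $W$ with its losses~\cite{sz}.
Harutyunyan, Ver Steeg and Galstyan~\cite{hvg} showed that the first refinement has a price: sample-wise information controls the mean of the generalization gap, but yields no PAC-Bayes or single-draw bounds.
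The full information $I(W;S)$ yields all of them.
It is therefore important to know how small $I(W;S)$ can be for a good learner, and when the refinements are needed.

The study of this \emph{information complexity} was begun by Bassily et al.~\cite{bassily}.
Proper consistent learners may need information that grows with the size of the domain~\cite{bassily,nsy}, and thresholds defeat PAC-Bayes analysis for every learner~\cite{lm}.
Pradeep, Nachum and Gastpar~\cite{png} proved that finite Littlestone dimension $L$ implies finite information complexity.
Their bound is exponential in $L$, and they raised the problem of improving it.
Equivalences with privacy and replicability~\cite{ggkm,bun,zoo} show that $L<\infty$ is the right qualitative condition.
They do not give the statistically optimal rate $\sqrt{d/n}$, which depends only on the VC dimension $d$.
Even for a finite class, the Gibbs algorithm~\cite{xu} pays $\log|\HH|$ in place of $d$.

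Optimal rates have been obtained by changing the bound.
Chained bounds use a sum of information terms over many scales~\cite{ab,aav}.
Conditional mutual information (CMI) is $O(d\log n)$ for a suitable empirical risk minimizer~\cite{sz}.
Hanneke and Wang~\cite{hw} recently achieved $O(d)$ for the smaller evaluated CMI (e-CMI) in the realizable case.
This paper shows that in the agnostic case the original quantity $I(W;S)$ already gives the optimal rate for large $n$, on every class for which it gives anything at all.

\subsection{Learning setting}
Let $\XX$ be a countable set; countability serves only to avoid questions of measurability.
Let $\HH\subseteq\{0,1\}^\XX$ have VC dimension $d\ge1$ and Littlestone dimension $L=\Ldim(\HH)\ge d$.
Recall that $\Ldim(\HH)$ is the largest depth of a complete binary tree of points whose every branch is realized by $\HH$~\cite{littlestone}.

A learner receives $S=(Z_1,\ldots,Z_n)$, where the $Z_i=(X_i,Y_i)$ are i.i.d.\ from an unknown distribution $P$, and outputs a classifier $W\sim Q_{W|S}$.
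It is \emph{proper} if $W\in\HH$.
We write $\ell$ for the zero-one loss, $R$ and $r_S$ for the population and empirical risks, and $R^*=\inf_{h\in\HH}R(h)$.
A learner is \emph{$\eps$-accurate} if $\E R(W)\le R^*+\eps$ for every $P$.
The best possible accuracy is of order $\sqrt{d/n}$ for $n\ge d$~\cite{bbl}.
Logarithms are natural, and $C,c>0$ denote universal constants whose values may change.

\paragraph{Mutual information}
The bound of~\cite{xu} is $|\E[R(W)-r_S(W)]|\le\sqrt{I(W;S)/(2n)}$.
We study
\[
I^*(\HH,n,\eps)=\inf_{\eps\text{-accurate }Q_{W|S}}\ \sup_P\ I(W;S).
\]

\paragraph{Sample-wise and conditional information}
Let $\tilde Z$ consist of $n$ pairs $\tilde Z_i=(\tilde Z_{i,0},\tilde Z_{i,1})$ of i.i.d.\ examples.
Let $J$ be uniform on $\{0,1\}^n$, and put $Z_i=\tilde Z_{i,J_i}$.
The sample-wise e-CMI is $e_i=I(\ell(W,\tilde Z_i);J_i\mid\tilde Z_i)$.
Independence and data processing give
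\begin{equation}\label{eq:hier}
\sum_i e_i\le\sum_i I(W;Z_i)\le I(W;S),\qquad
\sum_i e_i\le I(\ell(W,\tilde Z);J\mid\tilde Z)\le I(W;J\mid\tilde Z)\le I(W;S).
\end{equation}

\paragraph{PAC-Bayes and single-draw bounds}
Fix $t>0$ and take the marginal $P_W$ as the prior.
Hoeffding's lemma and a change of measure~\cite{catoni} show that each of the following holds with probability at least $1-\eta$:
\begin{align}
\E[R(W)\mid S]&\le\E[r_S(W)\mid S]+\frac{\KL{Q_{W|S}}{P_W}+\log(1/\eta)}{t}+\frac{t}{8n},\label{eq:pb}\\
R(W)&\le r_S(W)+\frac{\log\frac{dQ_{W|S}}{dP_W}(W)+\log(1/\eta)}{t}+\frac{t}{8n}.\label{eq:sd}
\end{align}

\subsection{Our contributions}
For every class with $L<\infty$ and every $n\ge3$, we prove that
\begin{equation}\label{eq:law}
c\,\frac{d^2}{n\eps^2}\le I^*(\HH,n,\eps)\le C\,\frac{d^2}{n\eps^2}
\qquad\text{whenever}\qquad C\sqrt{\frac dn}\le\eps\le\frac{c}{L^4\log^9n}.
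\end{equation}
The Littlestone dimension thus determines when this law takes effect, but does not appear in it.
The upper bound is the main result and is proved in Sec.~\ref{sec:main}.
In Sec.~\ref{sec:impl} we prove the lower bound for all the quantities in \eqref{eq:hier}, and draw consequences for \eqref{eq:pb}, \eqref{eq:sd} and replicable learning.
In Sec.~\ref{sec:inf} we show that if $L=\infty$, then even $\max_iI(W;Z_i)$ is unbounded.

\section{Three useful lemmas}
For a distribution $Q$ on $\XX$, define the pseudometric $\sigma_Q(f,g)=\sqrt{Q(f\ne g)}$.
We identify a sample with its empirical distribution of inputs, and $P$ with its marginal on $\XX$.
We use four known facts about a class $\mathcal F$ of VC dimension at most $d$.
Here $C_0\ge2$ is a fixed universal constant.
\begin{itemize}
\item[(F1)] For every $Q$, every function $f$ and $\alpha\le1/2$, some set of at most $C_0(d/\alpha)\log(1/\alpha)$ points meets every set $\{g\ne f\}$, $g\in\mathcal F$, of $Q$-measure greater than $\alpha$~\cite{behw}.
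\item[(F2)] For every $Q$ and $u\le1$, the class $\mathcal F$ has a partition into at most $(C_0/u)^{2d}$ cells of $\sigma_Q$-diameter at most $u$~\cite{haussler}.
\item[(F3)] Let $U$ be a sample of size $m\ge2$ from $P$. Then $\E\sup_{\mathcal F}|R-r_U|\le C\sqrt{d/m}$. With probability at least $1-\eta$, $\sup_{\mathcal F\times\mathcal F}|\sigma_U-\sigma_P|\le C\sqrt{(d\log m+\log(1/\eta))/m}$. The latter is the relative deviation inequality; see~\cite{bbl}.
\item[(F4)] The minimax theorem holds for every $0/1$ payoff matrix whose triangular submatrices have bounded size~\cite{hlm}. This includes every matrix whose rows form a class of finite Littlestone dimension.
\end{itemize}

The first two lemmas extract from $\HH$ a finite cover that depends continuously on $Q$.
They play the role of the irreducible classes of Ghazi et al.~\cite{ggkm}.
The counting argument combines Littlestone's optimal predictor~\cite{littlestone} with the specifying sets of Heged\H us~\cite{hegedus}.

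Assume $L<\infty$ and fix an integer $q\ge\max\{L+1,2C_0d\}$.
Let $\GG_0=\HH$.
Let $\GG_{j+1}$ consist of the functions $f\in\{0,1\}^\XX$ such that, on every set of at most $q$ points, at least \emph{two} members of $\GG_j$ agree with $f$.
Put $\GG=\bigcup_j\GG_j$.

\begin{lemma}\label{lem:rank}
\begin{itemize}
\item[(a)] On every set of at most $q$ points, each $f\in\GG$ agrees with a member of $\HH$. Hence $\GG$ has VC dimension $d$ and Littlestone dimension $L$.
\item[(b)] $\GG_j=\emptyset$ for $j>L$.
\item[(c)] If $F\subseteq\GG_j$ and $|F|>(q+1)^L$, then some $f\in\GG_{j+1}$ agrees with a member of $F$ on every set of at most $q$ points.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{(a).} The first claim follows by induction on $j$.
Since $q\ge L+1\ge d+1$, a set of size $d+1$ or a tree of depth $L+1$ shattered by $\GG$ would be shattered by $\HH$.

\textbf{(b).} We claim that if $f\in\GG_j$ and $|A|\le q-j$, then $\{h\in\HH:h|_A=f|_A\}$ has Littlestone dimension at least $j$.
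For $j=0$ this class contains $f$.
For $j\ge1$, take two members of $\GG_{j-1}$ that agree with $f$ on $A$, and a point $x$ where they differ.
By induction, applied to $A\cup\{x\}$, both labels at $x$ leave dimension at least $j-1$.
This proves the claim.
Taking $A=\emptyset$ gives $\GG_{L+1}=\emptyset$.

\textbf{(c).} It suffices to find $f$ that agrees with two members of $F$ on every set of at most $q$ points.
Suppose instead that every $f$ has a set $A_f$ of at most $q$ points on which at most one member of $F$ agrees with it.
We show by induction that $|F'|\le(q+1)^k$ for every nonempty $F'\subseteq F$ with $\Ldim(F')=k$.
This is clear for $k=0$.
For $k\ge1$ and each $x$, at most one label leaves dimension $k$.
So we can choose $f(x)$ such that $\{g\in F':g(x)\ne f(x)\}$ is empty or has dimension less than $k$.
All but at most one member of $F'$ differ from $f$ somewhere on $A_f$.
Hence $|F'|\le1+q(q+1)^{k-1}\le(q+1)^k$.
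By (a), this gives $|F|\le(q+1)^L$, a contradiction.
\end{proof}

For $f\in\GG$ let $\rk f=\max\{j:f\in\GG_j\}$.
Fix a resolution $\varrho\in(0,1]$ and define
\[
\gamma_Q(f)=\sup_{f'\in\GG}\Big[\rk f'-\rk f-\frac{\sigma_Q(f,f')}{\varrho}\Big]\ge0,
\qquad \LL(Q)=\{f\in\GG:\gamma_Q(f)\le1/2\}.
\]
Fix also a function $f_0$ of maximal rank.
It belongs to every list $\LL(Q)$.

\begin{lemma}\label{lem:list}
Define $B$ by $e^B=(L+1)(q+1)^L(4C_0/\varrho)^{2d}$.
\begin{itemize}
\item[(a)] $|\LL(Q)|\le e^B$ for every $Q$.
\item[(b)] If $Q$ has finite support, every $h\in\HH$ is within $\sigma_Q$-distance $L\varrho$ of some $f$ with $\gamma_Q(f)=0$.
\item[(c)] $\|\gamma_Q-\gamma_{Q'}\|_\infty\le\|\sigma_Q-\sigma_{Q'}\|_\infty/\varrho$, with suprema taken over $\GG$ and $\GG\times\GG$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{(a).} By (F2), partition $\GG$ into at most $(4C_0/\varrho)^{2d}$ cells of diameter at most $\varrho/4$.
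If the claim fails, some cell contains a set $F\subseteq\LL(Q)$ of more than $(q+1)^L$ functions of the same rank $j$.
Take $f$ from Lemma~\ref{lem:rank}(c), fix $f_1\in F$, and let $D=\{f\ne f_1\}$.

Suppose $Q(D)>2(\varrho/4)^2$.
Then every $g\in F$ differs from $f_1$ on less than half of $D$, and so differs from $f$ on more than half of $D$.
By (F1) for $Q(\cdot\mid D)$, there are at most $q$ points on which no member of $F$ agrees with $f$.
This contradicts the choice of $f$.
Thus $\sigma_Q(f,f_1)\le\sqrt2\varrho/4<\varrho/2$.
As $\rk f\ge j+1$, we get $\gamma_Q(f_1)>1/2$, which contradicts $f_1\in\LL(Q)$.

\textbf{(b).} Let $f$ maximize $\rk f-\sigma_Q(h,f)/\varrho$, a function with finitely many values.
Comparison with $h$ gives $\sigma_Q(h,f)\le L\varrho$.
The triangle inequality gives $\gamma_Q(f)=0$.

\textbf{(c).} This is immediate from the definition.
\end{proof}

The size of these lists depends on $L$.
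The next operation removes that dependence by discounting crowded regions.
For a finitely supported distribution $\mu$ on $\GG$, a pseudometric $\sigma=\sigma_Q$, and parameters $b\ge0$ and $s\ge d$, put
\[
\tilde\mu(g)=\frac{\mu(g)}{e^{-b}+\sum_{g'}\mu(g')e^{-s\sigma(g,g')}},\qquad
N^\sigma_{b,s}\mu=\frac{\tilde\mu}{\|\tilde\mu\|_1}.
\]
We will repeatedly use that, for nonzero nonnegative measures,
\begin{equation}\label{eq:normalize}
\big\|\nu/\|\nu\|_1-\nu'/\|\nu'\|_1\big\|_1\le2\|\nu-\nu'\|_1/\|\nu\|_1.
\end{equation}

\begin{lemma}\label{lem:flat}
Write $N^\sigma=N^\sigma_{b,s}$, and let $\Ball$ denote closed $\sigma$-balls.
\begin{itemize}
\item[(a)] If $\mu(\Ball(h,u))\ge e^{-b}$, then $N^\sigma\mu(\Ball(h,u+2b/s))\ge\frac13e^{-d}(C_0s/d)^{-2d}$.
\item[(b)] If $\mu,\mu'$ have the same support, $\|\log(\mu/\mu')\|_\infty\le\tau$ and $\|\sigma-\sigma'\|_\infty\le\delta$, then $\|\log(N^\sigma\mu/N^{\sigma'}\mu')\|_\infty\le4\tau+2s\delta$.
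\item[(c)] $\|N^\sigma\mu-N^\sigma\mu'\|_1\le8e^{2b}\|\mu-\mu'\|_1$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{(a).} Let $M(t)=\mu(\Ball(h,t))$, and let $t\ge u$ maximize $M(t)e^{-st/2}$.
Since $e^{-b}\le M(u)\le M(t)\le1$, we have $t\le u+2b/s$.
For $g\in\Ball(h,t)$,
\[
\sum_{g'}\mu(g')e^{-s\sigma(g,g')}\le\sum_{g'}\mu(g')e^{-s(\sigma(h,g')-t)_+}
=\int_0^\infty se^{-sv}M(t+v)\,dv\le2M(t),
\]
because $M(t+v)\le e^{sv/2}M(t)$.
Hence $\tilde\mu(\Ball(h,t))\ge1/3$.
On the other hand, each cell of diameter at most $d/s$ has $\tilde\mu$-mass at most $e^d$.
By (F2), $\|\tilde\mu\|_1\le e^d(C_0s/d)^{2d}$.

\textbf{(b).} The logarithm of the numerator changes by at most $\tau$, and that of the denominator by at most $\tau+s\delta$.
Normalization at most doubles the total.

\textbf{(c).} The denominators lie in $[e^{-b},2]$ and change by at most $\|\mu-\mu'\|_1$.
So $\|\tilde\mu\|_1\ge1/2$ and $\|\tilde\mu-\tilde\mu'\|_1\le2e^{2b}\|\mu-\mu'\|_1$.
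Now apply \eqref{eq:normalize}.
\end{proof}

\section{An optimal learner}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $L<\infty$ and $n\ge3$, and suppose that
\begin{equation}\label{eq:range}
\sqrt{d/n}\le\eps\le c/(L^4\log^9n),
\end{equation}
where $c$ is a sufficiently small universal constant.
There is a proper learner such that, for every $P$,
\begin{itemize}
\item[(a)] $\E R(W)\le R^*+C\eps$,
\item[(b)] $I(W;S)\le Cd^2/(n\eps^2)$.
\end{itemize}
\end{theorem}
Rescaling $\eps$ gives the upper bound in \eqref{eq:law}.
At $\eps=\sqrt{d/n}$, the learner has the minimax rate and retains $O(d)$ nats about its training set.

The learner first uses unlabeled data to build one prior for each of a sequence of scales.
These priors change so little with the data that their information cost is of lower order.
It then makes one Gibbs draw at each scale, from coarse to fine, and penalizes distance from the earlier draws.
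Fine scales need low temperatures.
Their candidates, however, agree on most examples, so the costs of the draws are summable.
Scale-dependent temperatures appear in Asadi and Abbe~\cite{aa}, and iterated localization appears in private convex optimization~\cite{fkt}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose $c$ after all other constants.
By \eqref{eq:range}, $L\le1/\eps\le\sqrt n$.
Split $S$ into blocks $U,U',T$ of size $m=\lfloor n/3\rfloor$, discarding any remainder.

\emph{Scales.}
Let $K$ satisfy $2^{K-1}\le\frac12\log(1/\eps)<2^K$, so that $2^K\le\log n$.
For $1\le k\le K$ put
\[
u_k=\eps^{2^{k-K-1}},\quad \eps_k=2^{-k}\eps,\quad b_k=C_1d2^k,\quad
a_k=\frac{\eps_k}{u_k},\quad \lambda_k=\frac{b_k}{\eps_k}=\frac{C_1d4^k}{\eps},
\]
where $C_1\ge1$ is a constant fixed below.
Then $u_K=\sqrt\eps$ and $2^{k-1}\le\log(1/u_k)<2^k$.
Set $u_0=1$ and $u_{K+1}=u_K/2$, so that $u_{k+1}\le u_k/2$ for all $k$.
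Construct $\GG$ and the lists with $q=\lceil C_0(L/\eps)\log(1/\eps)\rceil$ and $\varrho=u_{K+1}/L$.
Then $d\le B\le CL\log n\le1/\eps$.
Finally, let $b_{K+1}=B$, $s_k=4b_{k+1}/u_k$ and $\beta=C_2L\log n$, where $C_2$ is also fixed below.

\emph{Priors.}
Define
\[
\nu(f)=e^{-\beta\gamma_U(f)}\mathbf 1\{\gamma_U(f)\le1/4\},\qquad
\mu_{K+1}=\nu/\|\nu\|_1,\qquad \mu_k=N^{\sigma_U}_{b_{k+1},s_k}\mu_{k+1}.
\]
We claim that, for every $U$ and with balls taken in $\sigma_U$,
\begin{equation}\label{eq:mass}
\mu_k(\Ball(h,u_k))\ge e^{-b_k}\qquad(h\in\HH,\ 1\le k\le K+1).
\end{equation}
For $k=K+1$ this is Lemma~\ref{lem:list}(a,b).
For $k\le K$ we have $s_k/d\le8C_1e^{3\cdot2^k}$, where the case $k=K$ uses $B\le1/\eps$.
Lemma~\ref{lem:flat}(a) therefore carries \eqref{eq:mass} from $k+1$ to $k$, provided that
$\log3+1+2\log(8C_0C_1)+6\cdot2^k\le C_12^k$.
We fix $C_1$ so that this holds for all $k\ge1$.

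\emph{Draws.}
Start with $F_0=r_T$ on $\HH$ and $g_0=f_0$.
For $k=1,\ldots,K$, let
\[
V_k(g)=\inf_{h\in\HH}\big[F_{k-1}(h)+a_k\sigma_U(h,g)\big],\qquad
p_k(g)\propto\mu_k(g)e^{-\lambda_kV_k(g)},
\]
draw $g_k\sim p_k$, and set $F_k=F_{k-1}+a_k\sigma_U(\cdot,g_k)$.
The function $F_k$ takes finitely many values.
Let $h_k$ be a minimizer, chosen by a fixed rule.
Put $\hat g=g_K$ if the support of $\nu$ is contained in $\LL(U')$, and $\hat g=f_0$ otherwise.
In both cases
\begin{equation}\label{eq:both}
\hat g\in\LL(U)\cap\LL(U').
\end{equation}

\emph{Rounding.}
Fix $f\in\GG$.
By (F1) and Lemma~\ref{lem:rank}(a), for every distribution $Q$ on $\XX$ some $h\in\HH$ has $Q(h\ne f)\le\eps$.
The rows of the matrix $\mathbf 1\{h(x)\ne f(x)\}$ have Littlestone dimension $L$.
By (F4), there is a distribution $\kappa_f$ on $\HH$ with $\kappa_f\{h:h(x)\ne f(x)\}\le2\eps$ for every $x$.
It does not depend on the data.
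The learner outputs $W\sim\kappa_{\hat g}$.

\emph{Two estimates.}
Let $\Delta_k=\min F_k-\min F_{k-1}=V_k(g_k)-\min F_{k-1}\ge0$.
Apply \eqref{eq:mass} at a minimizer of $F_{k-1}$, and use $\lambda_ka_ku_k=b_k$.
This gives
\begin{equation}\label{eq:partition}
\sum_g\mu_k(g)e^{-\lambda_k(V_k(g)-\min F_{k-1})}\ge e^{-2b_k}.
\end{equation}
Consequently $\Pr(\lambda_k\Delta_k>x)\le e^{2b_k-x}$, and so $\|\Delta_k\|_2\le(2b_k+2)/\lambda_k\le4\eps_k$.
The definition of $F_k$ gives $a_k\sigma_U(h_k,g_k)\le\Delta_k$ and, for $k\ge2$, $a_{k-1}\sigma_U(h_k,g_{k-1})\le\Delta_{k-1}+\Delta_k$.
Therefore
\begin{equation}\label{eq:local}
\E\sigma_U(h_K,g_K)^2\le16\eps,\qquad
\E\sigma_U(h_k,g_{k-1})^2\le36u_{k-1}^2\quad(1\le k\le K).
\end{equation}
These bounds hold conditionally on the data, and for any starting function $F_0$ with finitely many values.

For each block $A\in\{U,U',T\}$ let $\delta_A=\|\sigma_A-\sigma_P\|_\infty$.
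By (F3), there is $\delta=C\sqrt{d\log n/n}$ with $\Pr(\delta_A>\delta)\le n^{-3}/2$.
By \eqref{eq:range},
\begin{equation}\label{eq:delta}
\E\delta_A^2\le\eps,\qquad \delta/\varrho\le1/8.
\end{equation}
Let $\mathcal E=\{\delta_U,\delta_{U'}\le\delta\}$.
On $\mathcal E$, Lemma~\ref{lem:list}(c) shows that the support of $\nu$ lies in $\LL(P)\cap\LL(U')$.
In particular, $\hat g=g_K$ on $\mathcal E$.

\textbf{(a).} We have $r_T(h_K)\le\min F_K=\min_\HH r_T+\sum_k\Delta_k$.
By (F3), $\E R(h_K)\le R^*+C\eps$.
Moreover, $R(g_K)\le R(h_K)+\sigma_P(h_K,g_K)^2$, and the last term has mean at most $C\eps$ by \eqref{eq:local} and \eqref{eq:delta}.
Replacing $g_K$ with $\hat g$ costs at most $n^{-3}$, and rounding costs at most $2\eps$.

\textbf{(b).} Since the blocks are independent,
\begin{equation}\label{eq:split}
I(W;S)\le I(\hat g;S)\le I(g_1,\ldots,g_K;T\mid U,U')+I(\hat g;U,U'\mid T).
\end{equation}
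We bound the two terms in turn.

\emph{The labeled block.}
We use leave-one-out stability, as in Feldman and Steinke~\cite{fs}.
Let $\Pi$ be the law of $(g_1,\ldots,g_K)$ given the data.
For an example $Z_i$ in $T$, a superscript $-i$ refers to the procedure started from $F_0^{-i}=F_0-\ell(\cdot,Z_i)/m$.
The law $\Pi^{-i}$ does not depend on $Z_i$.
By independence and the chain rule, the first term in \eqref{eq:split} is at most
\begin{equation}\label{eq:loo}
\sum_iI(g_1,\ldots,g_K;Z_i\mid U,U',T_{-i})
\le\sum_i\E\KL{\Pi}{\Pi^{-i}}=\sum_{i,k}\E\KL{p_k}{p_k^{-i}}.
\end{equation}
For the same earlier draws we have $0\le V_k-V_k^{-i}\le1/m$.
Also $\sum_k\lambda_k/m\le C\eps\log^2n\le1$.
It follows that $\Pi\le e\,\Pi^{-i}$ pointwise.

Let $\phi=V_k-V_k^{-i}-\ell(g_{k-1},Z_i)/m$.
Evaluating each infimum at the other's minimizer gives
\[
\ell(h_k,Z_i)\le m\big(V_k(g_k)-V_k^{-i}(g_k)\big)\le\ell(h_k^{-i},Z_i).
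\]
Hence
\begin{equation}\label{eq:phi}
m^2\phi(g_k)^2\le\mathbf 1\{h_k(X_i)\ne g_{k-1}(X_i)\}+\mathbf 1\{h_k^{-i}(X_i)\ne g_{k-1}(X_i)\}.
\end{equation}
Since $p_k^{-i}\propto p_ke^{\lambda_k\phi}$ and $|\lambda_k\phi|\le1$,
\[
\KL{p_k}{p_k^{-i}}=\log\E_{p_k}e^{\lambda_k\phi}-\lambda_k\E_{p_k}\phi\le\lambda_k^2\E_{p_k}\phi^2.
\]

The first indicator in \eqref{eq:phi}, averaged over $i$, equals $\sigma_T(h_k,g_{k-1})^2$.
We have $\sigma_T\le\sigma_U+\delta_U+\delta_T$ and $\eps\le u_{k-1}^2$.
So its mean is at most $Cu_{k-1}^2$, by \eqref{eq:local} and \eqref{eq:delta}.
For the second indicator, replace $\Pi$ with $\Pi^{-i}$ at the cost of a factor $e$.
Then $X_i$ is independent of $(h_k^{-i},g_{k-1})$, and the mean becomes $\E\sigma_P(h_k^{-i},g_{k-1})^2$.
This is again at most $Cu_{k-1}^2$, by \eqref{eq:local} for $F_0^{-i}$.
Thus \eqref{eq:loo} is at most
\[
\frac Cm\sum_k\lambda_k^2u_{k-1}^2\le\frac{Cd^2}{n\eps^2}\sum_k16^ku_{k-1}^2\le\frac{Cd^2}{n\eps^2},
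\]
because $u_{k-1}^2\le e^{-2^{k-1}}$ for $k\ge2$.

\emph{The unlabeled blocks.}
Let $Q$ be the law of $\hat g$ given the data.
We compare it with two laws of $g_K$, both supported on $\LL(P)$:
\begin{itemize}
\item $Q^+$ is obtained by replacing $\nu$ with $\nu^+=e^{-\beta\gamma_U}\mathbf 1_{\LL(P)}$;
\item $Q^\circ$ is obtained by replacing $\nu$ with $e^{-\beta\gamma_P}\mathbf 1_{\LL(P)}$ and $\sigma_U$ with $\sigma_P$ throughout.
\end{itemize}
The law $Q^\circ$ depends on the data only through $T$.

On $\mathcal E$ we have $\|\nu-\nu^+\|_1\le e^{B-\beta/4}$, while $\|\nu\|_1\ge1$.
Since $\sum_{k\le K+1}b_k\le CL\log n$, Lemma~\ref{lem:flat}(c) gives $\|\mu_k-\mu_k^+\|_1\le e^{CL\log n-\beta/4}$ for all $k$.
The exponentials in \eqref{eq:partition} are at most one.
So \eqref{eq:normalize} gives $\|p_k-p_k^+\|_1\le2e^{2b_k}\|\mu_k-\mu_k^+\|_1$ for the same earlier draws.
Summing over $k$ and fixing $C_2$ large enough, we obtain
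\begin{equation}\label{eq:tv}
\|Q-Q^+\|_1\le n^{-3}\quad\text{on }\mathcal E.
\end{equation}

Also on $\mathcal E$, we have $\|\log(\mu_{K+1}^+/\mu_{K+1}^\circ)\|_\infty\le2\beta\delta/\varrho$.
Since $s_k\le CL\log n/\sqrt\eps$, Lemma~\ref{lem:flat}(b) yields
\[
\|\log(\mu_k^+/\mu_k^\circ)\|_\infty\le C4^KL^2(\log n)\,\delta/\sqrt\eps.
\]
For the same earlier draws, $\lambda_k|V_k^+-V_k^\circ|\le\lambda_k\delta\sum_ja_j\le Cd4^K\delta/\sqrt\eps$.
Normalizing and summing over the $K$ draws gives $\|\log(Q^+/Q^\circ)\|_\infty\le\tau$, where $\tau=CL^2(\log^4n)\,\delta/\sqrt\eps$.
By \eqref{eq:range},
\begin{equation}\label{eq:tau}
\tau^2\le\frac{CL^4d\log^9n}{n\eps}\le\frac{d}{n\eps^2}\le1,
\qquad\text{and so}\qquad \KL{Q^+}{Q^\circ}\le\tau(e^\tau-1)\le2\tau^2.
\end{equation}

It remains to show that the rare exceptional outputs carry little information.
This is the purpose of $U'$.
Let $p(f)=\Pr(f\in\LL(U'))$, so that $\|p\|_1\le e^B$.
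Let $\Lambda$ be the maximum of $\log(1/p(f))$ over $f\in\LL(U)\cap\LL(U')$.
Conditioning on $U$ and taking a union bound over $\LL(U)$ gives $\Pr(\Lambda>x)\le e^{B-x}$.
Thus $\|\Lambda\|_2\le B+2$.

Write $Q=Q_1+Q_2$, where $Q_1=\min(Q,Q^+)$ on $\mathcal E$ and $Q_1=0$ otherwise.
By \eqref{eq:tv}, the mass $\theta$ of $Q_2$ satisfies $\E\theta^2\le2n^{-3}$.
Put $\pi=(1-1/n)Q^\circ+p/(n\|p\|_1)$.
By the log-sum inequality and \eqref{eq:both},
\[
\KL{Q}{\pi}\le\sum_fQ_1\log\frac{Q_1}{(1-1/n)Q^\circ}+\sum_fQ_2\log\frac{ne^B}{p}
\le\Big(\frac2n+2\tau^2+\theta\Big)+\theta(\log n+B+\Lambda).
\]
Here we used that $\sum_fQ_1\log(Q^+/Q^\circ)\le\KL{Q^+}{Q^\circ}+\theta\tau$ on $\mathcal E$.
Since $\pi$ depends on the data only through $T$, the Cauchy--Schwarz inequality and \eqref{eq:tau} give
\[
I(\hat g;U,U'\mid T)\le\E\KL{Q}{\pi}\le\frac2n+2\tau^2+\frac{CL\log n}{n^{3/2}}\le\frac{Cd}{n\eps^2}.
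\]
Together with \eqref{eq:split}, this proves (b).
\end{proof}

\section{Implications for other bounds}\label{sec:impl}
For a given learner, the quantities in \eqref{eq:hier} can be far apart.
The next result shows that their optimal worst-case values agree up to constants in the range \eqref{eq:law}.
Its proof is a fingerprinting argument~\cite{bsu}, a method that Livni~\cite{livni} used for information lower bounds in convex optimization.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/16$.
For every $\eps$-accurate learner, proper or not, there is a distribution $P$ with
\[
\sum_{i=1}^n\sqrt{e_i}\ge\frac{d}{64\sqrt2\,\eps},\qquad\text{and hence}\qquad
\sum_{i=1}^ne_i\ge\frac{d^2}{2^{13}n\eps^2}.
\]
\end{theorem}
\begin{proof}
Write labels as $\pm1$, let $x_1,\ldots,x_d$ be shattered, and put $\alpha=8\eps\le1/2$.
For $\theta\in[-\alpha,\alpha]^d$, let $P_\theta$ have $X$ uniform on these points and $\E[Y\mid X=x_j]=\theta_j$.
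The function $G_j(\theta)=\E_\theta W(x_j)$ is a polynomial, and accuracy means that
\[
\frac1{2d}\sum_j\big(|\theta_j|-\theta_jG_j(\theta)\big)\le\eps.
\]
For uniformly random $\theta$ it follows that $\sum_j\E[\theta_jG_j]\ge d\alpha/4$.
Integration by parts then gives $\sum_j\E[(\alpha^2-\theta_j^2)\partial_jG_j]\ge d\alpha/2$.
Fix $\theta$ for which $\sum_j(\alpha^2-\theta_j^2)\partial_jG_j(\theta)\ge d\alpha/2$, and define
\[
\psi(w,(x_j,y))=(\alpha^2-\theta_j^2)\frac{w(x_j)y}{1+\theta_jy},\qquad\text{so that }|\psi|\le2\alpha^2.
\]
Differentiating the likelihood of $S$ shows that the sum just fixed equals $\sum_i\E_\theta\psi(W,Z_i)$.

For each fixed $w$ we have $\E_\theta\psi(w,Z)=0$.
Hence $\E_\theta\psi(W,Z_i)$ is the mean of $\psi(W,\tilde Z_{i,J_i})-\psi(W,\tilde Z_{i,1-J_i})$.
Given $\tilde Z_i$, this difference is a function of $\ell(W,\tilde Z_i)$ and $J_i$.
It is bounded by $4\alpha^2$ in absolute value and changes sign when $J_i$ is flipped.
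Pinsker's and Jensen's inequalities bound its mean by $4\alpha^2\sqrt{2e_i}$.
Summing over $i$ proves the first claim, and Cauchy--Schwarz gives the second.
\end{proof}

By~\cite{hvg}, sample-wise information cannot be used in high-probability bounds.
When $L<\infty$, it is not needed in order to reach the minimax rate.

\begin{corollary}
Let $n\ge3$ and $n\ge CdL^8\log^{18}n$.
There is a proper learner for which, for every $P$ and $\eta\in(0,1)$, the right-hand sides of \eqref{eq:pb} and \eqref{eq:sd} with $t=\sqrt{n(d+\log(1/\eta))}$ have expectation at most
\[
R^*+C\sqrt{\frac{d+\log(1/\eta)}{n}}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps=\sqrt{d/n}$.
Both information terms have mean $I(W;S)\le Cd$.
Moreover, $\E r_S(W)\le\E R(W)+\sqrt{I(W;S)/(2n)}\le R^*+C\sqrt{d/n}$.
\end{proof}

At the other end of the tradeoff, the information is far below one nat.
A learner is \emph{$\rho$-replicable}~\cite{ilps} if two runs on independent samples, with shared randomness, return the same classifier with probability at least $1-\rho$.
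For finite classes, Bun et al.~\cite{bun} achieve this with a number of examples quadratic in $\log|\HH|$.
At high accuracy, $\log|\HH|$ can be replaced with $d$.

\begin{corollary}
Let $\rho\in(0,1/2]$, $\eps\le1/2$ and $\eps\le c/(L^4\log^9(d/(\rho\eps)))$.
Then $\HH$ has a proper, $\eps$-accurate, $\rho$-replicable learner that uses $O(d^2/(\rho^2\eps^2))$ examples.
\end{corollary}
\begin{proof}
With this many examples, the proof of Theorem~\ref{thm:main} gives an $\eps$-accurate learner with $I(\hat g;S)\le\rho^2/8$.
By Pinsker's inequality, the conditional laws of $\hat g$ on two independent samples have expected total variation distance at most $\rho/2$.
The variable $\hat g$ takes countably many values.
As in~\cite{bun}, we draw it by correlated sampling, so that the two draws differ with probability at most twice this distance.
The rounding step also uses the shared randomness.
\end{proof}

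\section{The case of $L=\infty$}\label{sec:inf}
It is known that $I(W;S)$ cannot be bounded when $L=\infty$~\cite{lm,zoo}.
This alone says nothing about sample-wise information, since $W$ can carry much information about $S$ and none about any single example~\cite{hvg}.
We show that an accurate learner cannot hide its information in this way.
The homogenization step below is due to Alon et al.~\cite{almm} and is also used in~\cite{lm}.

\begin{theorem}\label{thm:inf}
If $L=\infty$, then for every $n$, every $\frac14$-accurate learner has $\sup_P\max_iI(W;Z_i)=\infty$.
\end{theorem}
\begin{proof}
The class contains the thresholds on arbitrarily long finite chains of points~\cite{almm}.
The \emph{type} of a sample of distinct points in a chain consists of their relative order and their labels.
Let $N=2^k$.
Throughout, $n$ is fixed and $k\to\infty$.

Color each $(n+1)$-subset of the chain by the values $\Pr(W(x)=1\mid S)$, rounded to multiples of $1/N$.
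Here $x$ ranges over the subset, and $S$ ranges over all types on the other $n$ points.
Ramsey's theorem gives a subchain, which we identify with $\{1,\ldots,N\}$, and numbers $p(t,j)$ such that
\[
|\Pr(W(x)=1\mid S)-p(t,j)|\le1/N
\]
whenever $S$ has type $t$, the point $x$ is not in $S$, and exactly $j$ sample points lie below $x$.
Let $P$ be uniform on the subchain, with labels $\mathbf 1\{x>N/2\}$.
Then $R^*=0$, and every type that can occur has probability at least $2^{-n}/n!-o(1)$.

Suppose that $|p(t,j)-p(t,j-1)|<1/(4n)$ for all such types and all $j$.
Then each $p(t,\cdot)$ varies by less than $1/4$, and so $\E R(W)\ge3/8-o(1)$.
This contradicts accuracy.
So some $t$ and $j$ have a jump of at least $1/(4n)$.
Let $i$ be the index of the $j$-th smallest point in type $t$.

For $0\le v<k$, let $A_v(x)$ be the dyadic interval of length $N2^{-v}$ that contains $x$.
Let $D_v(w,x)$ be the average of $w$ on its right half minus the average on its left half.
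For fixed $w$ and uniform $X$, the dyadic martingale of $w$ has increments $\pm D_v(w,X)/2$.
Thus $\sum_v\E D_v(w,X)^2\le1$.
Hence there is $v\in[k/3,2k/3]$ for which the event
\[
\mathcal A=\{|D_v(W,X_i)|\ge1/(16n)\}
\]
has probability $O(n^2/k)$ under the product of the marginals of $W$ and $X_i$.

Now consider samples of type $t$ whose intervals $A_v(X_1),\ldots,A_v(X_n)$ are distinct and in which $X_i$ lies in the middle half of its interval.
Distinct intervals determine the type, and the position within an interval is independent of them.
So these samples have probability at least $2^{-n-1}/n!-o(1)$.
For each of them, the jump at $X_i$ gives $|\E[D_v(W,X_i)\mid S]|\ge1/(8n)-o(1)$.
Since $|D_v|\le1$, it follows that $\Pr(\mathcal A\mid S)\ge1/(16n)-o(1)$.

Under the joint law, $\mathcal A$ therefore has probability at least some $c_n>0$ for all large $k$.
Data processing gives $I(W;Z_i)\ge c_n\log(k/(Cn^2))-\log2$, which tends to infinity.
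\end{proof}

The proof uses only finite classes of thresholds, which have $d=1$.
So some dependence on $L$ in the range of \eqref{eq:law} is unavoidable.

\section{Conclusion}
For agnostic binary classification at high accuracy, mutual information bounds obey a dichotomy.
If the Littlestone dimension is infinite, they are vacuous in the worst case, even in sample-wise form.
If it is finite, they certify the minimax rate, and the information needed is of order $d^2/(n\eps^2)$.

The learner is not computationally efficient, the prior in \eqref{eq:pb} and \eqref{eq:sd} depends on $P$, and the exponents in \eqref{eq:range} have not been optimized.
The results also do not cover the fast rate $d/n$ of the realizable case.
In particular, they do not decide whether that rate can always be attained with CMI $O(d)$, a question left open in~\cite{hw}.

\end{document}
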